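\documentclass[runningheads]{llncs}

\usepackage{amssymb, amsmath}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Convergence of the Ball Smoothing Method by Integration over a Quarter Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Convergence of the Ball Smoothing Method}
\institute{}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the theorem of Norkin, Pichler and Kozyriev on the rate of convergence of the batch finite-difference method for convex Lipschitz functions. The difficulty of the theorem lies in the second moment of a central difference in a random direction. Earlier analyses bound it by concentration of measure or by the Poincar\'e inequality on the sphere. We use neither. The central difference is an odd function of the direction, so its values at two random orthogonal directions are uncorrelated. We join these directions by a quarter circle, as in the Gaussian argument of Maurey and Pisier, and apply the Cauchy--Schwarz inequality. All three estimates of the theorem, with their original constants, then follow from one recursion. We also show by an example that the first estimate requires a bound on the initial distance to the solution in place of the stated bound on the norm of the feasible set. The other two estimates are proved under either hypothesis.
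\end{abstract}

\section{Introduction}

Smoothing makes it possible to minimize a nonsmooth function using only its values. The function is replaced by its average over a ball, and the gradient of the average is estimated by finite differences in random directions \cite{FKM,NY}. In \cite{NPK} such a method serves as the local stage of a global optimization algorithm. The main theorem of that work \cite[Theorem 2]{NPK} says that on convex Lipschitz functions of $n$ variables, with $K$ directions per iteration, the error after $t$ iterations is of order $\sqrt{(1+n/K)/t}$, up to a logarithm when the steps vary.

The dependence on $n$ comes from one inequality. If $F$ is $L$-Lipschitz and $y$ is uniformly distributed on the unit sphere in $\R^n$, then
\begin{equation}\label{moment}
\E\left(\frac{F(x+hy)-F(x-hy)}{2h}\right)^2\le \frac{CL^2}{n}
\end{equation}
with an absolute constant $C$. The pointwise Lipschitz bound gives only $L^2$. Linear functions show that any admissible constant satisfies $C\ge1$.

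In \cite{Shamir}, O.~Shamir derived (\ref{moment}) from concentration of measure on the sphere, and the proof in \cite{NPK} cites his result. In \cite[Lemma 7]{ACPT}, Akhavan, Chzhen, Pontil and Tsybakov replaced concentration by the spherical Poincar\'e inequality and obtained explicit constants. This is the simplest earlier route known to us, and it is also the one taken in the recent work \cite{Dorn}. It relies on the fact that the first nonzero eigenvalue of the spherical Laplacian equals $n-1$. Thus in each case the decisive factor $1/n$ is taken from a separate theorem about the sphere.

In the present paper this factor comes from the identity $z_1^2+\dots+z_{n-1}^2=1$ for a unit tangent vector. No isoperimetry, spherical harmonics or Fourier series are needed. We use the rotation argument of Maurey and Pisier \cite{Pisier}, devised for pairs of independent Gaussian vectors. Bobkov and Volzone \cite[Theorem 2.2]{BV} extended it to dependent pairs. We apply it to an orthonormal pair, where oddness of the central difference does the work of independence. The result is (\ref{moment}) with the constant $2$, the same dimension-free constant that the Poincar\'e inequality gives. This suffices for the estimates of \cite{NPK} with \emph{every} $C\ge 1$, because the second moment of a batch can be computed exactly. The rest is the standard analysis of trajectory averaging \cite{NJLS}, carried out once for all three estimates.

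The structure of the paper is the following. Section~\ref{sec:grad} proves the required properties of the stochastic gradients. Section~\ref{sec:rate} proves the theorem under the bound on the initial distance that is used in the proof in \cite{NPK}. Section~\ref{sec:radius} treats the different hypothesis printed in the statement there. The Gaussian variant \cite[Theorem 3]{NPK} is not considered.

\section{Ball smoothing and its stochastic gradients}\label{sec:grad}

Throughout, $\|\cdot\|$ is the Euclidean norm, and the random vectors $y$ and $u$ are uniformly distributed on the unit sphere and in the unit ball of $\R^n$, respectively.

\subsection{Odd functions on the sphere}

\begin{lemma}\label{odd}
(The quarter circle estimate). Let $g\in C^1(\R^n)$ be odd and $\|\nabla g\|\le L$. Then $\E g(y)^2\le 2L^2/n$.
\end{lemma}
\begin{proof}
Since $g(0)=0$, we have $|g(y)|\le L$, which settles $n\le2$. For $n\ge3$, let $y,z$ be the first two columns of a uniformly distributed orthogonal matrix, and put $y_\theta=y\cos\theta+z\sin\theta$, $y'_\theta=-y\sin\theta+z\cos\theta$. By orthogonal invariance, the pairs $(y,-z)$ and $(y_\theta,y_\theta')$ have the same distribution as $(y,z)$. As $g$ is odd, the first fact gives $\E g(y)g(z)=0$. By the Cauchy--Schwarz inequality and the second fact,
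\begin{align*}
2\,\E g(y)^2=\E\big(g(z)-g(y)\big)^2
&=\E\Big(\int_0^{\pi/2}\langle\nabla g(y_\theta),y'_\theta\rangle\,d\theta\Big)^2\\
&\le\frac{\pi^2}{4}\,\E\langle\nabla g(y),z\rangle^2\le\frac{\pi^2L^2}{4(n-1)}.
\end{align*}
The last step holds because, given $y$, the vector $z$ is uniform on the unit sphere of $y^\perp$, so its component along any unit vector of $y^\perp$ has mean square $1/(n-1)$. Finally, $\pi^2/(8(n-1))\le 3\pi^2/(16n)<2/n$. \qed
\end{proof}

\subsection{Central differences of convex functions}

For $h>0$ define the smoothed function and the finite-difference vector
\[
F_h(x)=\E F(x+hu),\qquad \xi_h(x,y)=\frac{F(x+hy)-F(x-hy)}{2h}\,y .
\]
If $F$ is convex and $L$-Lipschitz, then Jensen's inequality and $\|u\|\le1$ give the familiar bounds
\begin{equation}\label{bias}
F\le F_h\le F+Lh .
\end{equation}

\begin{lemma}\label{grad}
Let $F$ be convex and $L$-Lipschitz on $\R^n$. For all $x,x^*\in\R^n$ the vector $\xi=\xi_h(x,y)$ satisfies
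\[
n\langle\E\xi,x-x^*\rangle\ge F_h(x)-F_h(x^*),\qquad
\|\E\xi\|\le \frac Ln,\qquad \E\|\xi\|^2\le\frac{2L^2}{n}.
\]
\end{lemma}
\begin{proof}
The three inequalities pass to uniform limits of $F$, and mollification preserves convexity and the constant $L$. So we may assume $F\in C^1$. The area of the unit sphere is $n$ times the volume of the unit ball. Hence, as in \cite{FKM,NY}, the symmetry $y\mapsto-y$ and the divergence theorem give
\[
n\,\E\xi=\frac nh\,\E\big[F(x+hy)\,y\big]=\E\nabla F(x+hu).
\]
This yields the second inequality. It also yields the first, by averaging the relation $\langle\nabla F(x+hu),x-x^*\rangle\ge F(x+hu)-F(x^*+hu)$. The third is Lemma~\ref{odd} for $g(v)=(F(x+hv)-F(x-hv))/(2h)$. \qed
\end{proof}

\section{Rate of convergence of the stochastic finite-difference method}\label{sec:rate}

Let $X\subset\R^n$ be a convex compact set, $\pi_X$ the projection onto it, and $x_1\in X$. The method of \cite{NPK} is
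\begin{equation}\label{method}
x_{t+1}=\pi_X(x_t-\rho_t\eta_t),\quad
\eta_t=\frac1K\sum_{k=1}^K\xi_{h_t}(x_t,y_t^k),\quad
\bar x_t=\frac{\sum_{\tau=1}^t\rho_\tau x_\tau}{\sum_{\tau=1}^t\rho_\tau},
\end{equation}
where all $y_t^k$ are independent copies of $y$.

\begin{remark}
The method evaluates $F$ on the closed neighborhood $Y$ of $X$ of radius $\sup_t h_t$. So convexity and the Lipschitz condition, stated in \cite{NPK} on $X$, have to be understood on $Y$, as they are in the proof there. There is then no loss in assuming them on $\R^n$: the function $x\mapsto\min_{v\in Y}\{F(v)+L\|x-v\|\}$ is convex, $L$-Lipschitz, and equal to $F$ on $Y$.
\end{remark}

\begin{theorem}\label{main}
(Ball smoothing with batches, cf.\ \cite[Theorem 2]{NPK}). Let $F$ be convex and $L$-Lipschitz, let $L,D>0$ and $C\ge1$, and put
\[
\rho=\frac{D\sqrt{nK}}{L\sqrt{2(C+K/n)}}.
\]
Denote $\Phi=F_h$ in cases (a), (b) and $\Phi=F$ in case (c). Suppose that $\|x_1-x^*\|\le D$ for some minimizer $x^*$ of $\Phi$ on $X$. Then the error $\Delta_t=\E\Phi(\bar x_t)-\min_X\Phi$ of method (\ref{method}) obeys the following estimates.

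(a) If $\rho_t=\rho/\sqrt T$ and $h_t=h$, then
\[
\Delta_T\le\frac{LD}{\sqrt T}\sqrt{\frac{2n}{K}}\Big(C+\frac Kn\Big)^{1/2}.
\]

(b) If $\rho_t=\rho/\sqrt t$ and $h_t=h$, then for $t\ge2$
\[
\Delta_t\le\frac{DL}{\sqrt2}\sqrt{\frac nK}\Big(C+\frac Kn\Big)^{1/2}\frac{2+\ln t}{\sqrt t-1}.
\]

(c) If $\rho_t=\rho/\sqrt t$ and $h_t=L\rho_t/K$, then for $t\ge2$
\[
\Delta_t\le\frac{DL}{2}\sqrt{\frac nK}\Big(2+C+\frac Kn\Big)^{1/2}\frac{2+\ln t}{\sqrt t-1}.
\]
\end{theorem}

\begin{proof}
Denote $a=(C+K/n)^{-1}<1$ and $\Lambda_t=(2+\ln t)/(\sqrt t-1)$. By the choice of $\rho$,
\begin{equation}\label{Q}
Q:=DL\sqrt{\frac{n}{2aK}}=\frac{nD^2}{2\rho}=\frac{L^2\rho}{aK},
\end{equation}
and the three asserted bounds are $2Q/\sqrt T$, $Q\Lambda_t$ and $\sqrt{1/2+a}\,Q\Lambda_t$.

Given $x_\tau$, the vector $\eta_\tau$ is the mean of $K$ independent copies of $\xi_{h_\tau}(x_\tau,y)$. Averaging keeps the expectation and divides the variance by $K$, so Lemma~\ref{grad} and $C\ge1$ give
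\[
\E\|\eta_\tau\|^2\le\frac{L^2}{n^2}+\frac{2L^2}{nK}\le\frac{(1+a)L^2}{anK}.
\]
Put $d_\tau=\E\|x_\tau-x^*\|^2$. Expand the right side of $\|x_{\tau+1}-x^*\|^2\le\|x_\tau-x^*-\rho_\tau\eta_\tau\|^2$, take expectations, and apply Lemma~\ref{grad} to the scalar product conditionally on $x_\tau$. We get
\begin{equation}\label{step}
\rho_\tau\,\E\big[\Phi(x_\tau)-\Phi(x^*)\big]\le\frac n2\,(d_\tau-d_{\tau+1})+b\,\frac{L^2\rho_\tau^2}{aK},
\end{equation}
with $b=(1+a)/2$ in cases (a), (b). In case (c), passing from $F_{h_\tau}$ to $F$ by (\ref{bias}) adds $\rho_\tau Lh_\tau=L^2\rho_\tau^2/K$, so (\ref{step}) holds with $b=(1+3a)/2$. Write $\rho_\tau=\rho w_\tau$ and sum (\ref{step}) over $\tau\le t$. By convexity of $\Phi$ and (\ref{Q}),
\begin{equation}\label{master}
\Delta_t\le Q\,\frac{d_1/D^2+b\sum_{\tau\le t}w_\tau^2}{\sum_{\tau\le t}w_\tau}.
\end{equation}

Now use $d_1\le D^2$. For $w_\tau=T^{-1/2}$, $t=T$ and $b\le1$ the fraction is at most $2/\sqrt T$, which is (a). For $w_\tau=\tau^{-1/2}$ we have $\sum w_\tau^2\le1+\ln t$ and $\sum w_\tau\ge2(\sqrt t-1)$. Since $b\le1+a$, the fraction is at most $\frac{1+a}2\Lambda_t$. The number $\frac{1+a}2$ is less than $1$, which gives (b). It is therefore less than its square root, and hence less than $\sqrt{1/2+a}$, which gives (c). \qed
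\end{proof}

\section{Estimates in terms of the norm of the feasible set}\label{sec:radius}

The proof in \cite{NPK} uses $\|x_1-x^*\|\le D$, and the subsequent discussion there describes $D$ in this way. The statement, however, assumes $\sup_{x\in X}\|x\|\le D$, which gives only $\|x_1-x^*\|\le2D$. For estimate (a) the difference matters.

\begin{example}
Take $n=1$, $X=[-1,1]$, $F(x)=x$, $L=D=x_1=1$, and any $C$, $K$, $h$. Then $F_h=F$ and $\eta_t=1$. With the constant step $\gamma=\rho/\sqrt T$ we have $x_t+1=\max\{0,2-(t-1)\gamma\}$. For $T$ so large that $\gamma T\ge2$,
\[
\Delta_T\ge\frac1T\int_0^T\max\{0,2-\gamma s\}\,ds=\frac{2}{\gamma T}=\frac{4Q}{\sqrt T}.
\]
This is twice the bound in (a), although $\sup_{x\in X}\|x\|=D$.
\end{example}

The other two estimates are true as printed in \cite{NPK}. Only the final arithmetic needs more care.

\begin{theorem}\label{radius}
In Theorem~\ref{main}, replace the condition $\|x_1-x^*\|\le D$ by $\sup_{x\in X}\|x\|\le D$. Then (b) and (c) hold unchanged, and (a) holds with the additional factor $5/2$.
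\end{theorem}
\begin{proof}
Inequality (\ref{master}) was derived without any bound on $d_1$. Now $d_1\le4D^2$, and the claim about (a) follows. Put $s=\sqrt t-1$ and $\ell=\ln t=2\ln(1+s)\ge4s/(s+2)$. The trapezoidal rule for a convex function gives $\sum_{\tau\le t}\tau^{-1/2}\ge2s+1/2$. So (\ref{master}) implies $\Delta_t\le\beta Q\Lambda_t$ whenever
\[
P(b,\beta):=\beta(2+\ell)(2s+\tfrac12)-s\big(4+b(1+\ell)\big)\ge0 .
\]
We check two points:
\begin{align*}
6P(\tfrac12,\tfrac23)&=(5s+2)\ell+4-11s\ge(9s^2-10s+8)/(s+2)>0,\\
5P(2,\tfrac65)&=(2s+3)\ell+6-6s\ge(2s^2+6s+12)/(s+2)>0.
\end{align*}
The function $P$ is affine and increases with $\beta$, while $\frac23<\sqrt{1/2}$ and $\frac65<\sqrt{3/2}$. By concavity of the square root, $P\big(\frac{1+3\lambda}2,\sqrt{1/2+\lambda}\big)\ge0$ for all $\lambda\in[0,1]$. The choice $\lambda=a$ gives (c). The choice $\lambda=a/3$, for which $\sqrt{1/2+\lambda}<1$, gives (b). \qed
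\end{proof}

\section{Conclusions}

The rate of convergence of the batch ball smoothing method has been obtained by calculus alone. The mean of the finite-difference vector is given by the divergence theorem, and its second moment is bounded by integration over a quarter circle. One recursion then yields the three estimates of \cite{NPK} for every $C\ge1$. In particular, the step sizes may be computed with $C=1$. If $D$ bounds the norm of the feasible set rather than the initial distance, the two estimates with variable steps remain valid, and the one with constant step must be multiplied by a factor whose best value lies between $2$ and $5/2$.

\end{document}
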